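# Understanding the Limits of Roll-in for Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient (PG) methods can be slow when episodes start in the wrong states. Roll-in and reverse curricula address this by changing the start distribution during training. We ask how much such changes can achieve when a teacher who knows the MDP chooses a new start distribution before every update. For tabular softmax PG, the answer depends sharply on how many actions per episode are reinforced. If at least two are, there is a three-action MDP on which every teacher fails. With exact gradients, the number of updates is doubly exponential in the horizon $H$. With sampled gradients, small steps and a small entropy bonus, it is at least $H^{\Omega(H)}$. If only the first action is reinforced, a simple rule for choosing start states solves every MDP with $S$ states and $A$ actions to normalized accuracy $\varepsilon$ in $\widetilde O(SA(8H/\varepsilon)^{A+2})$ single-sample updates. A deterministic three-state MDP shows that this exponent is optimal up to an additive constant. Finally, a reverse curriculum is efficient on every acyclic MDP, but mixing in any fixed fraction of the original start distribution can make every schedule doubly exponentially slow.

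## 1. Introduction

A PG method improves its policy only at the states it visits. Its guarantees therefore depend on how well the start distribution $\mu$ covers the states of a good policy, as measured by the mismatch ratio $\|d^{\pi^\star}_\mu/\mu\|_\infty$ (Kakade & Langford, 2002; Agarwal et al., 2021). This suggests treating $\mu$ as something to design.

The ROLLIN algorithm of Q. Li et al. (2023) does so along a curriculum of tasks. It warm-starts each task from the previous one and draws start states from
$$\mu_k=\beta\, d^{\pi_{k-1}}_{\mu_{k-1}}+(1-\beta)\rho, \tag{1}$$
where $\rho$ is the start distribution of interest. In their analysis, the warm start removes an exponential factor, while the roll-in saves a polynomial one. This leaves open whether a better roll-in could remove exponential slowdowns by itself:

> *If a teacher knows the MDP and may choose a new start distribution before every update, can it always make softmax PG efficient?*

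We show that it cannot, and we identify the missing power. A start distribution lets the teacher add updates at a state. The teacher also needs to withhold them. A state that is trained before its successors have improved commits to the wrong actions. Undoing this takes much longer than the premature training did, and meanwhile the next state commits more deeply. A small fraction of stray updates is enough to sustain the cascade.

Let the *window* $\ell$ be the number of initial steps of an episode whose actions can be reinforced. Ordinary PG has $\ell=\infty$. Table 1 summarizes our results.

| Teacher | Acyclic MDPs | General MDPs |
|---|---|---|
| $\mu_t\ge(1-\beta)\rho$, $\ell\ge2$ (includes (1)) | $S^{2^{\Omega(H)}}$ | $S^{2^{\Omega(H)}}$ |
| any $\mu_t$, $\ell\ge2$ | polynomial | $S^{2^{\Omega(H)}}$ |
| any $\mu_t$, $\ell=1$ | polynomial | $(\Theta(H/\varepsilon))^{A\pm2}$ |

**Table 1.** Worst-case number of exact, unregularized updates under the best teacher. The doubly exponential bounds use three actions. The last entry omits a factor $SA$ and a logarithm.

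We make three contributions. First, we prove a lower bound that holds for all adaptive start schedules, for both exact and sampled gradients. Second, we show that the choice of states alone makes unmodified softmax updates polynomial on every MDP with a fixed number of actions. Third, we determine the degree of this polynomial up to an additive constant.

## 2. Related Work

**Convergence of softmax PG.** Agarwal et al. (2021) and Mei et al. (2020a) prove global convergence from exploratory start distributions. Ding et al. (2021) treat sampled gradients with entropy regularization. The closest work to ours is G. Li et al. (2023), who prove a doubly exponential lower bound for exact, unregularized PG with the uniform start distribution. Our hard instance adapts their architecture: a chain of three-action states, thresholding states between them, and replicated states at the ends. Our analysis is different, and tolerates adversarial state weights, sampling noise and a small entropy bonus.

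**Restart distributions and reverse curricula.** Restart distributions go back to Kakade & Langford (2002). Reverse curricula (Florensa et al., 2017; Salimans & Chen, 2018) and guide policies (Uchendu et al., 2023) change them during training. Bagnell et al. (2003) train finite-horizon policies backward in time, and Klein et al. (2024) analyze this scheme for softmax PG with later layers frozen. Proposition 4.5 is a variant of that idea without freezing. Our main positive result allows cycles, where no backward order exists.

**Modified updates.** Softmax plateaus can also be addressed by changing the parameterization (Mei et al., 2020b; Labbi et al., 2026) or by reweighting individual actions (Mei & Osband, 2026). We keep the update at each state unchanged and choose only the states.

**Techniques.** The logits at a state have a conserved sum, a standard fact also used by G. Li et al. (2023). We combine it with the variables $e^{-\theta}$, which appear in the correspondence between reparameterized gradient descent and log-barrier mirror descent (Amid & Warmuth, 2020). See Lattimore (2026) for a recent analysis of sampled softmax updates in bandits.

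## 3. Preliminaries

Consider an MDP with $S$ states, $A\ge2$ actions, rewards in $[0,1]$, discount $\gamma$ and horizon $H=1/(1-\gamma)$. We write $V^\pi$, $Q^\pi$ and $\Delta^\pi=Q^\pi-V^\pi$ for the unregularized values and advantages. The normalized discounted visitation distribution is $d^\pi_\mu$. Policies are tabular softmax: $\pi_\theta(a|s)\propto e^{\theta(s,a)}$.

Let $\mathbb H^\pi(s)\in[0,H\log A]$ be the discounted entropy from $s$. With entropy coefficient $\alpha\ge0$, the soft advantage is
$$\Delta^\pi_\alpha(s,a)=\Delta^\pi(s,a)+\alpha\big[-\log\pi(a|s)+\gamma\,\mathbb E_{s'|s,a}\mathbb H^\pi(s')-\mathbb H^\pi(s)\big]. \tag{2}$$

An MDP is *acyclic* if only absorbing states can be revisited, and all actions at an absorbing state earn the same reward.

### 3.1. Assumptions

The learner starts from $\theta_0=0$. Before update $t$, the teacher sees the MDP and the entire history. It chooses a state distribution $\nu_t$, a step size $\eta_t\ge0$ and a batch size $B_t\ge1$. The learner draws $B_t$ independent triples $(s_i,a_i,\widehat Q_i)$, with $s_i\sim\nu_t$ and $a_i\sim\pi_t(\cdot|s_i)$, and sets
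$$\theta_{t+1}=\theta_t+\frac{\eta_tH}{B_t}\sum_i\widehat Q_i\,\nabla_\theta\log\pi_t(a_i|s_i). \tag{3}$$
The *exact* update replaces the increment by its conditional mean.

A start distribution $\mu_t$ and a window $\ell_t\in\{1,2,\dots,\infty\}$ induce
$$\nu_t=\frac{\sum_{k<\ell_t}\gamma^k\mu_tP_{\pi_t}^k}{\sum_{k<\ell_t}\gamma^k}. \tag{4}$$
For $\ell_t=\infty$ we get $\nu_t=d^{\pi_t}_{\mu_t}$, and (3) is the stochastic PG step used by ROLLIN. The window limits which actions are reinforced. It does not truncate the return.

**Assumption 3.1 (Return estimates).** For some baseline $b_t$,
$$\mathbb E[\widehat Q_i\mid s_i,a_i]=\Delta^{\pi_t}_\alpha(s_i,a_i)+b_t(s_i),\qquad|\widehat Q_i|\le2H(1+\alpha\Lambda_t),$$
where $\Lambda_t=\max_{s,a}\log(1/\pi_t(a|s))$.

The random-horizon estimator of Ding et al. (2021) satisfies this assumption, since its weights $\gamma^{k/2}$ sum to at most $2H$.

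**Definition 3.2 (Tame parameters).** Let $\xi,\delta\in(0,1)$ and let $T\ge1$ be an integer. The parameters are *$(\xi,T,\delta)$-tame* if
$$\eta_t\le\bar\eta:=\frac{\xi^2}{5000H^4\log(2SAT/\delta)},\qquad\alpha\le\frac{\xi}{4A\log(4HT)+8H\log A}.$$

Both thresholds depend only logarithmically on $T$. Every result stated for tame parameters holds for all batch sizes and for exact updates.

### 3.2. Prior Analysis of Start Distributions

G. Li et al. (2023) construct MDPs with at most three actions on which exact PG needs $\eta^{-1}S^{2^{\Omega(H)}}$ updates to reach constant accuracy. Their result assumes uniform starts, $\alpha=0$, a constant step $\eta<H^{-2}/5$, and $S$ at least of order $H^6$.

Q. Li et al. (2023) give bounds for ROLLIN that are polynomial in $S$ when $\alpha$ and $\gamma$ are fixed. Their constants are exponential in $H/\alpha$, so their bounds do not conflict with ours. Neither work determines what the best start schedule can do.

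## 4. Theoretical Analysis

We first describe a teacher with window one and an MDP that defeats all longer windows. We then state the results and sketch their proofs.

### 4.1. Gated Roll-in and a Hard Chain

Fix a guide policy $\bar\pi$, for example an optimal one. The teacher permits an update only where the guide's action currently has a clear advantage.

> **Algorithm 1: Gated roll-in**
>
> **Input:** guide $\bar\pi$, accuracy $\varepsilon$, step size $\eta$.
>
> For $t=0,1,\dots$:
> 1. Let $\mathcal G_t=\{s:\sum_a\bar\pi(a|s)\Delta^{\pi_t}(s,a)>\varepsilon\}$.
> 2. If $\mathcal G_t$ is empty, return $\pi_t$.
> 3. Choose any $\mu_t$ supported on $\mathcal G_t$, and apply (3) with window one.

The guide only selects states. Its actions never enter the update.

**The chain $\mathcal M(n,m,q)$.** For integers $n,m\ge1$, put
$$p=\frac1{100n},\qquad H=2000n,\qquad0\le q\le p/2.$$
The states are $m$ *seeds*, $m$ *feeders*, *relays* $y_0,\dots,y_n$, *traps* $x_1,\dots,x_n$, and a sink $\bot$. Thus $S=2m+2n+2$. Relays and traps are called *chain states*, and $U$ is the uniform distribution on them. We write $x_0$ for a uniformly random seed. The distribution $\rho$ is uniform on all states.

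There are three actions $\mathsf g,\mathsf b,\mathsf c$. The following table defines the rewards and an acyclic kernel $P_0$.

| State | Action | Reward minus $1/2$ | Next state under $P_0$ |
|---|---|---|---|
| seed | $\mathsf g$ | $\omega-1/2$ | $\bot$ |
| seed | $\mathsf b,\mathsf c$ | $-1/2$ | $\bot$ |
| $y_j$ | $\mathsf g$ | $-3p$ | $x_j$ |
| $y_j$ | $\mathsf b,\mathsf c$ | $0$ | $\bot$ |
| $x_j$, $j\ge1$ | $\mathsf g$ | $-p$ | $y_{j-1}$ |
| $x_j$, $j\ge1$ | $\mathsf b$ | $0$ | $y_{j-1}$ with probability $p$, else $\bot$ |
| $x_j$, $j\ge1$ | $\mathsf c$ | $0$ | $\bot$ |
| feeder | any | $0$ | $y_n$ with probability $1/2$, else a draw from $U$ |
| $\bot$ | any | $0$ | $\bot$ |

The actual kernel is $(1-q)P_0+qU$. The context $\omega\in[0,1]$ defines a 1-Lipschitz family of tasks, and the target is $\omega=1$. On this MDP, the teacher may also choose a context $\omega_t$ before every update.

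### 4.2. Main Results

The first theorem shows that guaranteed coverage of the chain forces slow learning.

**Theorem 4.1 (Cost of a Coverage Floor).** Let $0<\kappa\le p$ and $m\ge40\kappa^{-100}$. Consider any teacher on $\mathcal M(n,m,q)$ such that $\nu_t(s)\ge\kappa$ for all $t$ and all chain states $s$. On the target task,
$$V^\star(\rho)-V^{\pi_t}(\rho)>1/30$$
holds in each of the following cases.

1. *Exact updates.* If $\alpha=0$ and all $\eta_k\le H^{-3}$, it holds whenever $H\sum_{k<t}\eta_k<(S/100)^{1.1^n}$.
2. *Sampled updates.* If the parameters are $(\kappa^8,n^n,\delta)$-tame, then with probability at least $1-\delta$ it holds for all $t\le n^n$.

**Corollary 4.2 (No Start Schedule Suffices).** Suppose every window is at least two. The coverage hypothesis of Theorem 4.1 holds:

1. for every sequence of start distributions, with $\kappa=q/H^2$, if $q>0$;
2. for every sequence with $\mu_t\ge(1-\beta)\rho$, with $\kappa=(1-\beta)/H^2$, if $q=0$ and $\beta\in[0,1)$.

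Taking $q=p/2$ in part 1, or fixing $\beta$ in part 2, gives instances with $S=\operatorname{poly}(H)$. Part 1 also permits $q\ll1/H$, so that random jumps almost never occur within the horizon.

Part 2 covers recursion (1) along every curriculum in $\omega$. It even covers the ideal roll-in $\mu=\beta d^{\pi^\star}_\mu+(1-\beta)\rho$, whose mismatch ratio is at most $1/\beta$.

Shortening the window from two to one changes the answer.

**Theorem 4.3 (Complexity of Gated Roll-in).** Take any MDP, any guide $\bar\pi$, and $\varepsilon,\delta\in(0,1)$. Let $T$ be the least positive integer with
$$T\ge120\,SA\,(8H/\varepsilon)^{A+2}\log(2SAT/\delta).$$
Run Algorithm 1 with $(\varepsilon/2,T,\delta)$-tame parameters and $\eta=\bar\eta$. With probability at least $1-\delta$, it stops within $T$ updates and returns a policy $\pi$ such that
$$V^\pi(s)\ge V^{\bar\pi}(s)-\varepsilon H\qquad\text{for every }s.$$

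No choice of states avoids the exponential dependence on $A$.

**Theorem 4.4 (Necessity of the Exponent).** Let $A\ge3$, $H\ge10$, $0<\varepsilon\le1/20$, and
$$T=\left\lfloor\frac14\Big(\frac H{12\varepsilon}\Big)^{A-2}\right\rfloor.$$
There is a deterministic three-state MDP with a state $s$ for which the following holds. For every teacher using $(\varepsilon/2,T,\delta)$-tame parameters, with probability at least $1-\delta$,
$$V^{\pi_t}(s)<V^\star(s)-\varepsilon H\qquad\text{for all }t\le T.$$

Finally, the slowdown in Corollary 4.2 disappears if there are no cycles and no mixing with $\rho$.

**Proposition 4.5 (Reverse Curriculum).** Take an acyclic MDP, exact updates with $\alpha=0$, a constant step $0<\eta\le H^{-2}$, and any windows. Order the nonabsorbing states so that successors come first. Start from each in turn for $\lceil3A^2H/(\eta\varepsilon^2)\rceil$ updates. The final policy satisfies $V^\pi(s)\ge V^\star(s)-\varepsilon H$ for every $s$.

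### 4.3. Proof Sketch

At a fixed state, put $u_a=e^{-\theta(s,a)}$ and $Z=\sum_a1/u_a$. Define a local clock $\tau$ that advances by $1/Z$ per unit of training. Up to an error controlled in Appendix B,
$$u_a=1-\int\Delta(s,a)\,d\tau,\qquad\prod_au_a=1. \tag{5}$$
The teacher's state weights enter these equations only through the speed of the clock.

**Sketch of Theorem 4.1.** Until relay $y_{j-1}$ becomes valuable, $\mathsf g$ is bad at $x_j$, while $\mathsf b$ and $\mathsf c$ are nearly tied. Only $u_{\mathsf g}$ grows linearly, and reaching clock value $N$ takes at most about $N^{5/2}$ training.

For $\mathsf g$ to recover, the relay's average value must pass through an interval in which $\mathsf b$ is the unique best action. There, both $u_{\mathsf g}$ and $u_{\mathsf c}$ are at least of order $N$, so $Z\gtrsim N^2$. Crossing the interval costs about $N^3$ training. The coverage floor passes a fraction of this training to the next trap, and the cost compounds.

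**Sketch of Theorems 4.3 and 4.4.** Under the gate, the positive quantity $\sum_a\bar\pi(a|s)u_a$ decreases at rate at least $\varepsilon$. Each clock therefore stops at $O(1/\varepsilon)$, and (5) gives $Z\le A\cdot O(H/\varepsilon)^{A-1}$. Conversely, $A-2$ bad actions can drive $Z$ almost this high before an action with advantage of order $\varepsilon$ takes over.

Complete proofs are in Appendix A.

## 5. Implementing the Gate without Resets

Algorithm 1 can be run from an arbitrary start distribution $\rho$. Roll in with the guide for a geometric number of steps, which produces a state $s\sim d^{\bar\pi}_\rho$. If $s\in\mathcal G_t$, hand control to the learner and reinforce its first action. Otherwise, discard the episode.

The performance difference lemma (Kakade & Langford, 2002) states that
$$V^{\bar\pi}(\rho)-V^\pi(\rho)=H\,\mathbb E_{s\sim d^{\bar\pi}_\rho}\sum_a\bar\pi(a|s)\Delta^\pi(s,a). \tag{6}$$
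For $\pi=\pi_t$, the right side is at most $H(\varepsilon+H\,d^{\bar\pi}_\rho(\mathcal G_t))$. While the learner trails the guide by more than $2\varepsilon H$, each roll-in is therefore accepted with probability greater than $\varepsilon/H$. By Theorem 4.3, with probability at least $1-\delta$ the gap falls to $2\varepsilon H$ within $T$ accepted roll-ins. No mismatch ratio appears.

The teacher still needs a guide and must evaluate the gate. This is a result about what state selection can achieve, and it does not provide a way to discover a good guide.

## 6. Discussion and Future Work

Start distributions are usually judged by whether important states receive enough updates. Our results show that softmax PG also needs those states not to be updated too early. Mixing with $\rho$, as in (1), gives up this protection. A teacher who controls exactly where updates occur can restore it, at a cost determined by the number of actions.

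Our results concern tabular policies, uniform initialization and inverse-polynomial step sizes. They allow an inverse-polynomial entropy coefficient only where stated. We have not optimized the polynomial size of the chain, which is much larger than that of G. Li et al. (2023). The lower bound allows any curriculum in the given context $\omega$, but not arbitrary redesign of the rewards.

Two questions remain. Can start distributions alone give polynomial time when there are only two actions? Can a simple rule based on the learner's own advantages replace the guide?

## References

Agarwal, A., Kakade, S., Lee, J., and Mahajan, G. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *JMLR*, 2021.

Amid, E. and Warmuth, M. Reparameterizing mirror descent as gradient descent. *NeurIPS*, 2020.

Bagnell, J. A., Kakade, S., Ng, A., and Schneider, J. Policy search by dynamic programming. *NeurIPS*, 2003.

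Ding, Y., Zhang, J., and Lavaei, J. Beyond exact gradients: Convergence of stochastic soft-max policy gradient methods with entropy regularization. arXiv:2110.10117, 2021.

Florensa, C., Held, D., Wulfmeier, M., Zhang, M., and Abbeel, P. Reverse curriculum generation for reinforcement learning. *CoRL*, 2017.

Freedman, D. On tail probabilities for martingales. *Annals of Probability*, 1975.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Klein, S., Weissmann, S., and Döring, L. Beyond stationarity: Convergence analysis of stochastic softmax policy gradient methods. *ICLR*, 2024.

Labbi, S., Tiapkin, D., Mangold, P., and Moulines, E. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization and coupled regularization. arXiv:2601.12604, 2026.

Lattimore, T. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

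Li, G., Wei, Y., Chi, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

Li, Q., Zhai, Y., Ma, Y., and Levine, S. Understanding the complexity gains of single-task RL with a curriculum. *ICML*, 2023. arXiv:2212.12809.

Liu, J., Li, W., and Wei, K. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

Mei, J. and Osband, I. Delightful gradients accelerate corner escape. arXiv:2605.11908, 2026.

Mei, J., Xiao, C., Szepesvári, C., and Schuurmans, D. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020a.

Mei, J., Xiao, C., Dai, B., Li, L., Szepesvári, C., and Schuurmans, D. Escaping the gravitational pull of softmax. *NeurIPS*, 2020b.

Salimans, T. and Chen, R. Learning Montezuma's Revenge from a single demonstration. arXiv:1812.03381, 2018.

Uchendu, I., et al. Jump-start reinforcement learning. *ICML*, 2023.

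## A. Proofs of the Main Results

### A.1. Summary of Notation

A subscript $t$ on $V$, $Q$ or $\Delta$ refers to $\pi_t$ and the task used in update $t$. Define
$$u_t(s,a)=e^{-\theta_t(s,a)},\quad Z_t(s)=\sum_ae^{\theta_t(s,a)},\quad w_t(s)=\eta_tH\nu_t(s),\quad h_t(s)=\frac{w_t(s)}{Z_t(s)}.$$
The *exposure* of $s$ is $W_t(s)=\sum_{k<t}w_k(s)$, and its *clock* is $\tau_t(s)=\sum_{k<t}h_k(s)$. All our step sizes give $w_t\le1$. We omit the state when it is fixed.

The mean increment of $\theta_t(s,a)$ is $w_t\pi_t(a)\Delta_\alpha^{\pi_t}(a)$. Every update preserves $\sum_a\theta_t(s,a)=0$. Together with the AM–GM inequality, this gives
$$\prod_au_t(a)=1,\qquad A\le Z_t\le A\max_au_t(a)^{A-1},\qquad\pi_t(a)=\frac1{u_t(a)Z_t}. \tag{7}$$

Define the error $e_t$ by
$$u_t(a)=1-\sum_{k<t}h_k\Delta_k(a)+e_t(a). \tag{8}$$
Subtracting this identity for two actions gives
$$u_t(a)-u_t(a')=\sum_{k<t}h_k\big(Q_k(a')-Q_k(a)\big)+e_t(a)-e_t(a'). \tag{9}$$

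A run is *$\xi$-accurate up to $T$* if $|e_t(s,a)|\le\xi(1+\tau_t(s))$ for all $s,a$ and all $t\le T$. Since $|\Delta|\le H$, accuracy with $\xi\le1$ implies
$$u_t(a)\le2H(1+\tau_t). \tag{10}$$
Lemma B.2 shows that tame parameters give an accurate run with probability at least $1-\delta$.

### A.2. Values in the Hard Chain

Let $\widetilde V,\widetilde Q$ be the values for the kernel $P_0$, rewards $r-1/2$, and discount $\tilde\gamma=\gamma(1-q)\ge1-p$. Substitution in the Bellman equation gives
$$V^\pi=\widetilde V^\pi+\gamma qH\,\widetilde V^\pi(U)+H/2, \tag{11}$$
with the same shift for $Q^\pi$. Thus the two MDPs have the same advantages and optimal policies.

A trajectory of $P_0$ visits at most one seed and pays at most $3p(n+1)+pn\le0.07$ elsewhere. Hence $|\widetilde V|,|\widetilde Q|\le1$ and $|\Delta|\le2$. The assumption on $m$ gives $m/S\ge0.4$.

**Lemma A.1.** If $\pi(\mathsf g|y_n)\le1/2$, then $V^\star(\rho)-V^\pi(\rho)>1/30$ on the target task.

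*Proof.* Choosing $\mathsf g$ shows that
$$\widetilde V^\star(x_0)=\tfrac12,\qquad\widetilde V^\star(y_j)\ge\widetilde V^\star(x_j)-4p,\qquad\widetilde V^\star(x_j)\ge\widetilde V^\star(y_{j-1})-2p.$$
So $\widetilde V^\star(y_n)\ge0.4$. On the other hand,
$$\widetilde V^\pi(y_n)=\pi(\mathsf g|y_n)\,\widetilde Q^\pi(y_n,\mathsf g)\le\widetilde V^\star(y_n)/2.$$
Each feeder therefore loses at least $0.2\cdot\tilde\gamma/2$. Feeders have mass at least $0.4$, so the loss under $\rho$ exceeds $1/30$. By (11), the loss in $V$ is at least the loss in $\widetilde V$. ∎

In Sections A.3 and A.4, we assume the run is $\xi$-accurate up to $T$, where $\xi\le p^2/16$, and consider only times up to $T$. There are two cases.

- In the *exact case*, Lemma B.1 gives $|e_t|\le4H^{-2}\tau_t=p^2\tau_t/100$. We take $\xi=p^2/16$, $T=\infty$ and $\xi'=0$.
- In the *sampled case*, we take $\xi=\xi'=\kappa^8$ and $T=n^n$, and work on the event of Lemma B.2.

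In both cases, $|\Delta|\le2$ improves (10) to $u_t(a)\le3(1+\tau_t)$.

### A.3. Dormant States

Call a chain state *dormant until $t$* if
$$Q_k(\mathsf g)\le\min\{Q_k(\mathsf b),Q_k(\mathsf c)\}-p\qquad\text{for every }k<t.$$

**Lemma A.2.** If a state is dormant until $t$, then
$$u_t(\mathsf g)\ge\tfrac23,\qquad\pi_t(\mathsf g)\le\tfrac12,\qquad\pi_t(\mathsf g)\le21p^{-3/2}(1+W_t)^{-1/2}.$$

*Proof.* For $a\in\{\mathsf b,\mathsf c\}$, equation (9) gives $u_t(\mathsf g)\ge u_t(a)+p\tau_t/2-2\xi$. Some action has $u_t\ge1$ by (7), so $u_t(\mathsf g)\ge1-2\xi\ge2/3$. Since $Z_t\ge3$, the second claim follows.

We also have $u_t(\mathsf g)\ge p\tau_t/2-2\xi$. Averaging this with $u_t(\mathsf g)\ge1-2\xi$ gives $u_t(\mathsf g)\ge p(1+\tau_t)/4$. Moreover,
$$Z_t\ge\frac1{u_t(\mathsf b)}+\frac1{u_t(\mathsf c)}\ge2\sqrt{u_t(\mathsf g)}.$$
Therefore $\pi_t(\mathsf g)\le4p^{-3/2}(1+\tau_t)^{-3/2}$.

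Finally, (7) gives $Z_k\le27(1+\tau_k)^2$. Since $W_t=\sum_{k<t}h_kZ_k$, we get $1+W_t\le27(1+\tau_t)^3$. The third claim follows from $4\sqrt{27}<21$. ∎

### A.4. Complexity of Learning the Next Level

Define
$$T_j=\min\{t:\widetilde Q_t(y_j,\mathsf g)>-p\},\qquad X_j=H\sum_{k<T_j}\eta_k.$$
Relay $y_j$ is dormant until $T_j$.

For $j\ge1$, put $v_t=\tilde\gamma\widetilde V_t(y_{j-1})\in[-1,1]$. At $x_j$,
$$\widetilde Q_t(\mathsf g)=v_t-p,\qquad\widetilde Q_t(\mathsf b)=pv_t,\qquad\widetilde Q_t(\mathsf c)=0. \tag{12}$$
For $t<T_{j-1}$, we have
$$-\pi_t(\mathsf g|y_{j-1})\le v_t\le0. \tag{13}$$
So $x_j$ is dormant until $T_{j-1}$, and $\widetilde V_t(x_j)\le0$ before that time. In particular, $T_j\ge T_{j-1}$.

**Lemma A.3.** Suppose $T_j$ is finite, $T_j\le T$, and $X_{j-1}\ge\kappa^{-100}$. Then $X_j\ge X_{j-1}^{1.1}$ in the exact case, and $X_j\ge X_{j-1}/\kappa$ in the sampled case.

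*Proof.* Local quantities refer to $x_j$. Put
$$N_t=1+\tau_t,\qquad N=N_{T_{j-1}},\qquad I_t=\sum_{k<t}h_kv_k.$$
By (9) and (12),
$$u_t(\mathsf c)-u_t(\mathsf b)=pI_t+e_t(\mathsf c)-e_t(\mathsf b), \tag{14}$$
$$u_t(\mathsf g)-u_t(\mathsf c)=p\tau_t-I_t+e_t(\mathsf g)-e_t(\mathsf c). \tag{15}$$

*Step 1: the clock is large at time $T_{j-1}$.* Let $k<t\le T_{j-1}$. The coverage floor gives
$$W_k(y_{j-1})\ge\kappa W_k(x_j)\ge\kappa\tau_k.$$
Put $M=21p^{-3/2}\kappa^{-1/2}$. Lemma A.2 and (13) show that both $|v_k|$ and $\pi_k(\mathsf g|x_j)$ are at most $MN_k^{-1/2}$.

Since $h_k\le1$, we have $h_kN_k^{-1/2}\le3(\sqrt{N_{k+1}}-\sqrt{N_k})$. Summing over $k$ and using $\kappa\le p$ gives
$$p|I_t|\le3pM\sqrt{N_t}\le63\kappa^{-1}\sqrt{N_t}.$$

In the sampled case, the errors in (14) total at most $2\xi'N_t$. In the exact case, we need a sharper bound. For $a\in\{\mathsf b,\mathsf c\}$,
$$|\Delta_k(a)|\le2\pi_k(\mathsf g)+|v_k|\le3MN_k^{-1/2},\qquad w_k|\Delta_k(a)|\le2H^{-2}=p^2/200.$$
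Lemma B.1 then gives
$$|e_t(a)|\le\frac{9p^2M}{200}\sqrt{N_t}\le\kappa^{-1/2}\sqrt{N_t}.$$
Since $\kappa\le1/100$, in both cases
$$4+|u_t(\mathsf b)-u_t(\mathsf c)|\le64\kappa^{-1}\sqrt{N_t}+2\xi'N_t.$$

By Lemma A.2, $u_t(\mathsf b)u_t(\mathsf c)=1/u_t(\mathsf g)\le3/2$. The smaller of the two factors is therefore at most $3/2$, and
$$Z_t=\frac1{u_t(\mathsf g)}+u_t(\mathsf g)\big(u_t(\mathsf b)+u_t(\mathsf c)\big)\le3N_t\big(4+|u_t(\mathsf b)-u_t(\mathsf c)|\big).$$
Summing $w_t=h_tZ_t$ and using the coverage floor again gives
$$\kappa X_{j-1}\le W_{T_{j-1}}(x_j)\le192\kappa^{-1}N^{5/2}+6\xi'N^3. \tag{16}$$
In particular, $N^3\ge\kappa^{-96}$, so $N\ge100/p^2$.

*Step 2: recovery is slow.* Put $J_t=I_t/N_t\in[-1,1]$. For $T_{j-1}\le t\le T_j$, equations (14) and (15), with $\xi\le p^2/16$, give
$$J_t\le p/2\ \Longrightarrow\ u_t(\mathsf g)\ge p(N_t-1)-pN_t/2-2\xi N_t\ge pN/4, \tag{17}$$
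$$J_t\ge p/4\ \Longrightarrow\ u_t(\mathsf c)\ge(p^2/4-2\xi)N_t\ge p^2N/8. \tag{18}$$

At time $t=T_j$, the definition of $T_j$ gives $\widetilde V_t(x_j)>2p$. By (12), $\widetilde V_t(x_j)\le p+\pi_t(\mathsf g)$. Hence $\pi_t(\mathsf g)>p$ and $u_t(\mathsf g)<1/p<pN/4$. By (17), $J_{T_j}>p/2$. In contrast, $J_{T_{j-1}}\le0$ by (13).

Between these times,
$$|J_{t+1}-J_t|=\frac{h_t|v_t-J_t|}{N_{t+1}}\le\frac{2h_t}N\le\frac p8.$$
Let $t_2$ be the first time after $T_{j-1}$ with $J_{t_2}>p/2$. Let $t_1$ be the last time before $t_2$ with $J_{t_1}<p/4$. Then $t_1\ge T_{j-1}$ and $J_{t_1+1}<3p/8$. The steps $t_1<t<t_2$ raise $J$ by more than $p/8$, so their increments $h_t$ sum to at least $pN/16$.

Each of these steps starts with $J_t\in[p/4,p/2]$. By (7), (17) and (18),
$$Z_t\ge\frac1{u_t(\mathsf b)}=u_t(\mathsf g)u_t(\mathsf c)\ge\frac{p^3N^2}{32}.$$
Consequently,
$$X_j\ge W_{T_j}(x_j)\ge\frac{p^4N^3}{512}. \tag{19}$$

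*Step 3: comparison.* One of the two terms on the right of (16) is at least $\kappa X_{j-1}/2$. If it is the first, then (19) and $\kappa\le p\le1/100$ give
$$X_j\ge\frac{\kappa^4}{512}\Big(\frac{\kappa^2X_{j-1}}{384}\Big)^{6/5}\ge\kappa^{10}X_{j-1}^{6/5}\ge X_{j-1}^{1.1}\ge X_{j-1}/\kappa.$$
The second term vanishes in the exact case. If it is at least $\kappa X_{j-1}/2$ in the sampled case, then
$$X_j\ge\frac{\kappa^5}{6144\,\xi'}X_{j-1}\ge X_{j-1}/\kappa.\qquad∎$$

**Lemma A.4.** If $T_0$ is finite and $T_0\le T$, then $X_0\ge m/40$.

*Proof.* Each seed $z$ has $\widetilde V_t(z)\le\pi_t(\mathsf g|z)-1/2$. At time $T_0$, the average seed value is positive. Thus the average of $\pi_{T_0}(\mathsf g|z)$ exceeds $1/2$, and more than $m/6$ seeds have $\pi_{T_0}(\mathsf g|z)>0.4$.

If a seed has $\tau\le1/20$, then (8) gives $u(\mathsf g)\ge0.89$, and so $\pi(\mathsf g)<0.4$. Hence more than $m/6$ seeds have $W\ge3\tau>3/20$. The claim follows from $X_0=\sum_sW_{T_0}(s)$. ∎

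### A.5. Total Complexity on the Chain

*Proof of Theorem 4.1.* Suppose that $\pi_t$, for some $t\le T$, has loss at most $1/30$. By Lemmas A.1 and A.2, $y_n$ is not dormant until $t$. Therefore $T_0\le\dots\le T_n<t$.

Lemma A.4 gives $X_0\ge m/40\ge\max\{\kappa^{-100},S/100\}$. Now apply Lemma A.3 for $j=1,\dots,n$. In the exact case,
$$H\sum_{k<t}\eta_k\ge X_n\ge(S/100)^{1.1^n}.$$
In the sampled case, $t\ge X_n\ge\kappa^{-n}>n^n$, which contradicts $t\le T$. ∎

*Proof of Corollary 4.2.* For $\ell_t\ge2$, equation (4) gives $\nu_t\ge(\gamma/H)\,\mu_tP_{\pi_t}$. Let $s$ be a chain state. In part 1, the random jump gives $(\mu_tP_{\pi_t})(s)\ge q/(3n)$. In part 2, the feeders give
$$(\mu_tP_{\pi_t})(s)\ge(1-\beta)\cdot\frac mS\cdot\frac1{6n}\ge\frac{1-\beta}{15n}.$$
Both claims follow from $\gamma/(15n)\ge1/H$. ∎

### A.6. Complexity of Gated Roll-in

*Proof of Theorem 4.3.* Set the step size to zero after the algorithm stops. Work on the event of Lemma B.2 with $\xi=\varepsilon/2$.

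We have $h_k(s)>0$ only if $s\in\mathcal G_k$. Averaging (8) over $\bar\pi(\cdot|s)$ therefore gives, for $t\le T$,
$$0<\sum_a\bar\pi(a|s)u_t(s,a)\le1-\varepsilon\tau_t(s)+\frac\varepsilon2\big(1+\tau_t(s)\big).$$
Thus $\tau_t(s)\le3/\varepsilon$. By (10) and (7),
$$u_t(s,a)\le8H/\varepsilon,\qquad Z_t(s)\le A(8H/\varepsilon)^{A-1}.$$
If the algorithm made $T$ updates, then
$$T\bar\eta H=\sum_sW_T(s)\le\frac{3SA}\varepsilon\Big(\frac{8H}\varepsilon\Big)^{A-1}.$$
Substituting $\bar\eta$ gives $T\le118\,SA(8H/\varepsilon)^{A+2}\log(2SAT/\delta)$, contrary to the choice of $T$.

Hence the algorithm stops with $\mathcal G_t$ empty. Applying (6) from each start state proves the value bound. ∎

### A.7. Necessity of the Exponent

*Proof of Theorem 4.4.* There is one decision state $s$ and two absorbing states, which pay $1-2\varepsilon$ and $0$ per step. At $s$:

- action $\mathsf g$ pays $1$ and stays;
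- action $\mathsf b$ pays $1-2\varepsilon$ and enters the first absorbing state;
- actions $\mathsf c_1,\dots,\mathsf c_{A-2}$ pay $0$ and enter the second.

Thus $V^\star(s)=H$, $Q_t(\mathsf b)=(1-2\varepsilon)H$, and $Q_t(\mathsf c_i)=0$. Also,
$$\Delta_t(\mathsf g)=1-V_t(s)/H=2\varepsilon+\Delta_t(\mathsf b)/H.$$

Work on the event of Lemma B.2 with $\xi=\varepsilon/2$. Consider $t\le T$ with $\tau_t\le1/(5\varepsilon)$. Then $|e_t(a)|\le1/8$. Positivity of $u_t(\mathsf b)$ in (8) gives $\sum_{k<t}h_k\Delta_k(\mathsf b)\le9/8$. Hence
$$u_t(\mathsf g)\ge1-\frac25-\frac9{8H}-\frac18\ge\frac14.$$
It follows that $e^{\theta_t(\mathsf g)}\le4$, while AM–GM gives
$$\sum_{a\ne\mathsf g}e^{\theta_t(a)}\ge(A-1)\,4^{-1/(A-1)}\ge1.$$
So $\pi_t(\mathsf g)\le4/5$, and $\mathsf g$ is played at $s$ at most four times in expectation. Therefore
$$V_t(s)\le(1-2\varepsilon)H+8\varepsilon<H-\varepsilon H.$$

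It remains to show that $\tau_t\le1/(5\varepsilon)$ for all $t\le T$. If $\tau_t\in[1/(10\varepsilon),1/(5\varepsilon)]$, then (9) gives
$$u_t(\mathsf c_i)\ge(1-2\varepsilon)H\tau_t-\frac14\ge\frac H{12\varepsilon}.$$
Hence
$$Z_t\ge\frac1{u_t(\mathsf b)}=u_t(\mathsf g)\prod_iu_t(\mathsf c_i)\ge T,$$
and $h_t\le1/T$. The step that first reaches this interval overshoots its left endpoint by at most $1/3$. By induction on $t\le T$,
$$\tau_t\le\frac1{10\varepsilon}+\frac13+\frac tT\le\frac1{5\varepsilon}.\qquad∎$$

### A.8. Reverse Curriculum

*Proof of Proposition 4.5.* At any state, write $G_a=w_t\pi_t(a)\Delta_t(a)$. Since $\sum_a\pi_t(a)\Delta_t(a)=0$,
$$\sum_a\pi_{t+1}(a)\Delta_t(a)=\frac{\sum_a\pi_t(a)(e^{G_a}-1)\Delta_t(a)}{\sum_a\pi_t(a)e^{G_a}}. \tag{20}$$
Every term in the numerator is nonnegative. By (6), all $V_t$ and $Q_t$ are nondecreasing; this monotonicity is known (Liu et al., 2024). Moreover, $V_{t+1}(s)-V_t(s)$ is at least (20).

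Consider the stage for a state $s$. Its logits start at zero, because earlier stages cannot reach it. Assume inductively that all its successors have loss at most $\varepsilon H$. Let $a^\star$ be optimal at $s$, and put $\underline v=V^\star(s)-\varepsilon H$. Throughout the stage,
$$Q_k(a^\star)\ge V^\star(s)-\gamma\varepsilon H=\underline v+\varepsilon.$$

Suppose $V_t(s)<\underline v$, and let $a$ satisfy $Q_t(a)<\underline v+\varepsilon$. By monotonicity, every earlier step $k$ of the stage has $\Delta_k(a)<\Delta_k(a^\star)$ and $\Delta_k(a^\star)>0$. If $\theta_k(a)\le\theta_k(a^\star)$, then $\pi_k(a)\Delta_k(a)\le\pi_k(a^\star)\Delta_k(a^\star)$. Induction gives $\theta_t(a)\le\theta_t(a^\star)$.

Thus some action with the largest logit has $Q_t\ge\underline v+\varepsilon$. It has probability at least $1/A$ and advantage greater than $\varepsilon$. We have $w_t(s)\ge\eta$ and $|G_a|\le\eta H^2\le1$, so (20) exceeds $\eta\varepsilon^2/(3A^2)$.

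Since values lie in $[0,H]$, $V_t(s)$ reaches $\underline v$ within the stage. Monotonicity preserves this bound afterward. ∎

## B. Key Lemmas

Both lemmas use the identity $u_t(a)\,w_t\,\pi_t(a)=h_t$ and the inequalities
$$0\le e^{-G}-1+G\le G^2,\qquad|e^{-G}-1|\le2|G|\qquad(|G|\le1). \tag{21}$$

### B.1. Error of Exact Updates

**Lemma B.1.** For exact updates with $\alpha=0$ and $w_k|\Delta_k(a)|\le1$,
$$0\le e_t(a)\le\sum_{k<t}h_kw_k\Delta_k(a)^2.$$

*Proof.* Put $G=w_k\pi_k(a)\Delta_k(a)$. Then $u_k(a)G=h_k\Delta_k(a)$, so
$$e_{k+1}(a)-e_k(a)=u_k(a)(e^{-G}-1+G).$$
By (21), this lies between $0$ and $u_k(a)G^2\le h_kw_k\Delta_k(a)^2$. Sum over $k$. ∎

### B.2. Error of Sampled Updates

We use Freedman's inequality (1975). If a martingale starts at zero, has increments bounded in absolute value by $b$, and has total conditional variance at most $v$, then
$$\mathbb P\Big(\max_t|M_t|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$

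**Lemma B.2.** For any teacher with $(\xi,T,\delta)$-tame parameters, the run is $\xi$-accurate up to $T$ with probability at least $1-\delta$.

*Proof.* Let $\sigma$ be the first time at which accuracy fails for some state and action. Put $\lambda=16\bar\eta H^3\le\xi/4$.

Consider a step $k<\min\{\sigma,T\}$. Since $\tau_k\le T$, equation (10) gives $u_k\le4HT$. By (7),
$$\Lambda_k\le\log A+A\log(4HT).$$
Tameness, equation (2) and Assumption 3.1 now imply
$$|\Delta_\alpha^{\pi_k}-\Delta_k|\le\alpha(\Lambda_k+H\log A)\le\xi/4,\qquad|\widehat Q_i|\le4H.$$

Fix $(s,a)$, and let $G$ be the increment of $\theta(s,a)$ at step $k$. Write $\mathbb E_k$ for expectation given the history and the teacher's current choices. The increment $G$ is an average of terms
$$\eta_kH\,\widehat Q_i\,\mathbf 1\{s_i=s\}\big(\mathbf 1\{a_i=a\}-\pi_k(a|s)\big).$$
By Jensen's inequality, for every batch size and also for exact updates,
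$$|G|\le4\bar\eta H^2\le1,\qquad\mathbb E_kG^2\le\lambda w_k\pi_k(a).$$

Let $D_k=u_{k+1}(a)-u_k(a)=u_k(a)(e^{-G}-1)$, and put $Y_k=D_k-\mathbb E_kD_k$. Equations (10) and (21) give
$$|\mathbb E_kD_k+h_k\Delta_k(a)|\le(\xi/4+\lambda)h_k\le\xi h_k/2, \tag{22}$$
$$|Y_k|\le2\lambda(1+\tau_k),\qquad\mathbb E_kY_k^2\le4\lambda u_k(a)h_k\le8\lambda H(1+\tau_k)h_k.$$

For each $R=2^i$ with $1\le i\le\lceil\log_2(1+T)\rceil$, define
$$M_t^R=\sum_{k<t}Y_k\,\mathbf 1\{k<\sigma,\ 1+\tau_{k+1}\le R\},\qquad t\le T.$$
The clock value $\tau_{k+1}$ is determined before the samples at step $k$ are drawn, so $M^R$ is a martingale. Its increments are bounded by $2\lambda R$, and its total conditional variance is at most $8\lambda HR^2$. Freedman's inequality gives
$$\mathbb P\Big(\max_{t\le T}|M_t^R|\ge\frac{\xi R}4\Big)\le2\exp\Big(-\frac{\xi^2}{272\lambda H}\Big)\le\frac\delta{SAT}.$$
There are at most $SAT$ triples $(s,a,R)$. With probability at least $1-\delta$, none of these events occurs.

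On that event, suppose $\sigma\le T$. For any $(s,a)$, choose $R$ with $R/2\le1+\tau_\sigma(s)\le R$. By (8) and (22),
$$|e_\sigma(s,a)|\le\frac\xi2\tau_\sigma(s)+|M_\sigma^R|\le\xi\big(1+\tau_\sigma(s)\big).$$
This contradicts the definition of $\sigma$. Hence $\sigma>T$. ∎
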